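# THE POSSIBLE GROWTH RATES OF MODEL COMPARISON IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Comparing two known models on $N$ outcomes in total variation (TV) takes a bounded number of samples at approximation factor 3. Below that factor, at small additive error, it takes order $N/\log N$. The hard populations contain outcomes that both models underestimate by an unbounded factor. Which sample costs can occur when such errors are limited? We assume that the population has bounded $f$-divergence from the average of the models. Under a mild regularity condition on $f$, for every additive error outside a countable set, the cost is either $\Theta(N^{1-1/k})$ for an integer $k$ or $\Theta(N/\log N)$. All of these rates occur, and linear programs give the exact thresholds between them. The main step upgrades matching moments to indistinguishability at the $N/\log N$ scale, with an arbitrarily small increase in divergence. Without any regularity, the $N/\log N$ barrier survives exactly when $\int_1^\infty\log(1+f(w))\,w^{-3/2}dw$ is finite. An irregular convex $f$ can have a cost outside the list.

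## 1 INTRODUCTION

Suppose we must choose between two fitted models using held-out data, and we already have some reason to trust them. We may know that their average has bounded Kullback–Leibler (KL) error, or that it never underestimates an outcome by more than a fixed factor. How much validation data does this knowledge save?

Two scales are known for unrestricted populations. The Scheffé rule comes within a factor 3 of the better TV error at a cost independent of the alphabet size $N$ (Devroye & Lugosi, 2001). Anonymous (2027), extending Bousquet et al. (2019) and Aamand et al. (2026), shows that every smaller factor costs $\Theta(N/\log N)$ at small fixed additive error.

That lower bound matches $L\asymp\log N$ moments using probability weights as large as order $L^2$. It therefore permits rare outcomes that are $\log^2N$ times likelier than either model predicts. These outcomes have little effect on TV, but a stronger divergence can rule them out. Limiting them more or less severely might be expected to produce a continuum of sample costs.

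We show that the costs form a discrete list:
$$1,\quad N^{1/2},\quad N^{2/3},\quad N^{3/4},\quad\dots,\quad N/\log N .$$
The list is complete for every regular divergence bound and every additive error other than the thresholds at which the rate may change. Away from those thresholds, a lower bound of $N^{1-o(1)}$ automatically improves to $\Omega(N/\log N)$.

The main difficulty is this last implication. Matching any fixed number of moments hides the ranking from a polynomially sublinear sample. The $N/\log N$ scale needs more, and the correction that supplies it must now respect the divergence bound. We obtain the correction by multiplying a Cauchy transform by a slowly oscillating factor. Section 3 gives the upper bounds, and Sections 4 and 5 give the lower bounds.

**Connections to prior work.** The powers $N^{1-1/k}$ are the costs of estimating Rényi entropy of integer order (Acharya et al., 2017), and our variance calculation follows that setting. Eden et al. (2021) obtain polynomial savings for support estimation when each probability is predicted within a constant factor. Their exponent is determined up to constants in its distance from one. Here the exponent is exact, and the prediction error may be unbounded.

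For unrestricted populations, lower bounds of the form $N^{1-o(1)}$ (Raskhodnikova et al., 2009; Valiant, 2011) were sharpened to $N/\log N$ by new constructions (Valiant & Valiant, 2011a; Wu & Yang, 2015). Wang (2026) constructs matching priors that also keep several moments bounded. Our transformation starts from a given hard pair and retains both its ranking gap and its divergence. The duality between estimators and priors that we use is due to Valiant & Valiant (2011b) and Polyanskiy & Wu (2019).

The integral in the abstract is Krein's logarithmic integral from the moment problem. The absence of intermediate rates parallels theorems of Khachatryan and Koosis that compare weighted approximation by polynomials and by functions of small exponential type (Koosis, 1988, Chapter VI). Shifting a spectrum by an analytic multiplier is also classical. We prove the form needed here directly.

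## 2 COMPARISON UNDER A DIVERGENCE BOUND AND THE MAIN RESULTS

Let $f:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $f(1)=0$, and finite on $[0,b]$ for some $b>1$. Nonnegativity is no restriction, since subtracting a tangent at 1 leaves the divergence unchanged. Fix $K>0$ and $c\in[1,3)$.

The evaluator knows distributions $q_0,q_1$ on $[N]$ and receives independent samples from $p$. With $r=(q_0+q_1)/2$, the **promise** is
$$D_f(p\|r)=\sum_xr_xf(p_x/r_x)\le K. \tag{1}$$
As usual, an outcome with $r_x=0<p_x$ contributes $p_x\lim_{w\to\infty}f(w)/w$. A candidate $q_i$ is *acceptable* if
$$\mathrm{TV}(p,q_i)\le c\min_j\mathrm{TV}(p,q_j)+\varepsilon .$$
Let $\mathsf C_N(\varepsilon)$ be the least sample size at which some selector returns an acceptable candidate with probability at least $2/3$, for every triple satisfying (1). The choice $f=0$ gives the unrestricted problem. Taking $f=0$ on $[0,B]$ and $f=\infty$ elsewhere gives the promise $p\le Br$. All parameters other than $N$ are fixed, and constants may depend on them.

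For an outcome drawn from $r$, define its *type* and *weight* by
$$A=\frac{q_0-q_1}{q_0+q_1}\in[-1,1],\qquad W=\frac pr .$$
When $p$ is supported on the support of $r$,
$$\mathrm{TV}(p,q_1)-c\,\mathrm{TV}(p,q_0)=\mathbb E\,\ell(A,W),\qquad \ell(a,w)=\tfrac12|w-1+a|-\tfrac c2|w-1-a| .$$
The function $\ell$ is 2-Lipschitz in each variable. Exchanging the candidates reflects $A$ to $-A$.

Let $\Lambda$ be the set of finitely supported laws on $[-1,1]\times[0,\infty)$ with $\mathbb EW=1$ and $\mathbb Ef(W)\le K$. A law with finitely many types is **$k$-balanced** if
$$\mathbb E[W^j1_{\{A=a\}}]=\mathbb E[W^j1_{\{A=-a\}}]\qquad\text{for all $a$ and }0\le j\le k.$$
The thresholds are the values of the linear programs
$$\varepsilon_k=\sup\{\mathbb E_\mu\ell:\ \mu\in\Lambda\text{ is $k$-balanced}\},\qquad k\ge1 .$$
They form a nonincreasing sequence with a limit $\varepsilon_\infty\ge0$.

Call $f$ **regular** if it satisfies at least one of the following conditions:

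- it has at most polynomial growth;
- it takes the value $\infty$;
- for large $w$ it is within constant factors of a function $\Psi$ such that $\log\Psi(w)$ is convex in $\log w$.

**Theorem 1 (The possible growth rates).** *Fix $\varepsilon>0$.*

1. *If $\varepsilon>\varepsilon_1$, then $\mathsf C_N(\varepsilon)=O(1)$.*
2. *If $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$ with $k\ge2$, then $\mathsf C_N(\varepsilon)=\Theta(N^{1-1/k})$.*
3. *If $\varepsilon<\varepsilon_\infty$ and $f$ is regular, then $\mathsf C_N(\varepsilon)=\Theta(N/\log N)$.*

*If $f(w)=o(w^{k+1})$ for an integer $k\ge1$, then $\varepsilon_k=\varepsilon_\infty$. Each listed rate occurs on an interval of $\varepsilon$, for $c=1$ and some regular promise.*

The second result decides when the last rate is present. Put
$$I(f)=\int_1^\infty\frac{\log(1+f(w))}{w^{3/2}}\,dw .$$

**Theorem 2 (When the barrier survives).**

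1. *If $I(f)<\infty$, then $\mathsf C_N(\varepsilon)=\Theta(N/\log N)$ for all sufficiently small $\varepsilon>0$.*
2. *If $I(f)=\infty$, then $\mathsf C_N(\varepsilon)=o(N/\log N)$ for every $\varepsilon>0$. If $f$ is also regular, then $\varepsilon_\infty=0$, and infinitely many of the powers $N^{1-1/k}$ occur.*
3. *There is an irregular $f$ such that, for all sufficiently small $\varepsilon>0$, the cost is both $N^{1-o(1)}$ and $o(N/\log N)$.*

Table 1: Consequences for common promises, for any $K>0$ and $c\in[1,3)$, away from the thresholds.

| Promise | The rate is one of | At small fixed $\varepsilon$ |
|---|---|---|
| None, or bounded KL | $1,\ N/\log N$ | $N/\log N$ |
| Bounded $\chi^2$ | $1,\ \sqrt N,\ N/\log N$ | $N/\log N$ |
| Bounded Rényi divergence of order $\alpha>1$ | $N^{1-1/k}$ with $k\le\alpha$, $\ N/\log N$ | $N/\log N$ |
| $f\asymp\exp(w^\gamma)$, $0<\gamma<1/2$ | $N^{1-1/k},\ N/\log N$ | $N/\log N$ |
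| $f\asymp\exp(w^\gamma)$ with $\gamma\ge1/2$, or $p\le Br$ | $N^{1-1/k}$ | $k\to\infty$ as $\varepsilon\to0$ |

## 3 UPPER BOUNDS FROM ESTIMABLE AVERAGES

When $\log n\asymp\log N$, Jiao et al. (2018, Theorem 2) estimate the distance to a known distribution with mean squared error $O(N/(n\log n))$ from a Poisson sample of mean $n$. Estimating both distances gives $\mathsf C_N(\varepsilon)=O(N/\log N)$ under every promise. We now give two ways to improve this bound.

### 3.1 PREPARING THE INSTANCE

Fix a small $\eta>0$. Mix each of $p,q_0,q_1$ with the uniform distribution, giving the latter weight $\eta$. The evaluator can simulate samples from the new target. Joint convexity preserves (1), both distances are multiplied by $1-\eta$, and now $r_x\ge\eta/N$. Round each type toward zero to a multiple of $\eta$. The resulting law $\mu$ of $(A,W)$ lies in $\Lambda_\eta$, the part of $\Lambda$ with types on this grid.

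We use independent counts $Y_x\sim\mathrm{Poi}(nr_xw_x)$. A fixed sample of size $\lceil2n\rceil$ simulates them except with probability $e^{-\Omega(n)}$.

Let $g(w)=\sum_ig_iw^i$ be entire of exponential type, let $Y\sim\mathrm{Poi}(\lambda w)$, and write $(Y)_i$ for the falling factorial. The estimator $\widehat g=\sum_ig_i(Y)_i\lambda^{-i}$ satisfies
$$\mathbb E\widehat g=g(w),\qquad \mathrm{Var}(\widehat g)=\sum_{j\ge1}\frac{w^jg^{(j)}(w)^2}{j!\,\lambda^j}. \tag{2}$$
This standard identity follows by summing $\mathbb E[(Y)_i(Y)_l]=\sum_j\frac{(i)_j(l)_j}{j!}(\lambda w)^{i+l-j}$. All the sums converge absolutely.

### 3.2 AN UNBALANCED MOMENT REVEALS THE RANKING

**Proposition 3.** *If $\varepsilon>\varepsilon_k$, then $\mathsf C_N(\varepsilon)=O(N^{1-1/k})$.*

*Proof.* Choose $\eta$ so that $\delta=(1-\eta)\varepsilon-2\eta-\varepsilon_k>0$. If $q_1$ is unacceptable, then $\mathbb E_\mu\ell>\varepsilon_k+\delta$. If $q_0$ is unacceptable, the reflection of $\mu$ satisfies the same inequality.

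For $\mu\in\Lambda_\eta$, let $b(\mu)$ be the finite vector of differences between the two sides of the $k$-balance equations. The set $b(\Lambda_\eta)$ is convex and symmetric, so zero lies in its relative interior. On this set the function
$$V(b)=\sup\{\mathbb E_\mu\ell:\mu\in\Lambda_\eta,\ b(\mu)=b\}$$
is bounded and concave, and $V(0)\le\varepsilon_k$. A supergradient at zero gives polynomials $P_a=-P_{-a}$ of degree at most $k$, independent of $N$, such that
$$\mathbb E_\mu\ell\le\varepsilon_k+\mathbb E_\mu P_A(W)\qquad(\mu\in\Lambda_\eta). \tag{3}$$
It suffices to estimate $\mathbb E_\mu P_A(W)$ within $\delta$, and to choose $q_0$ exactly when the estimate is positive.

Applying (3) to a law and its reflection shows that $|\mathbb E_\mu P_A(W)|$ is bounded on $\Lambda_\eta$. Let $J=\max\{1,\max_a\deg P_a\}\le k$. Then $\mathbb EW^J$ is also bounded on $\Lambda_\eta$. For $J=1$ this is immediate. For $J\ge2$, keep the law of $W$ and set $A$ equal to a constant $a$ with $\deg P_a=J$.

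Thus the numbers $z_x=r_x(1+w_x)^J$ have bounded sum. By (2), the unbiased estimator $\sum_xr_x\widehat P_{a_x}$ has variance at most
$$C\sum_{j=1}^J\sum_x\frac{r_x^2(1+w_x)^{2J-j}}{(nr_x)^j}
=C\sum_{j=1}^J\sum_xz_x^{2-j/J}\left(\frac{r_x^{1/J-1}}n\right)^j
\le C'\sum_{j=1}^J\left(\frac{(N/\eta)^{1-1/J}}n\right)^j .$$
Take $n$ to be a large multiple of $N^{1-1/k}$ and apply Chebyshev's inequality. □

### 3.3 A DIVERGENT INTEGRAL MAKES LOW FREQUENCIES SUFFICIENT

We use Levinson's theorem (Levinson, 1940; Koosis, 1988, Chapter VII): *if a finite signed measure $\rho$ on $\mathbb R$ has a Fourier transform vanishing on a nonempty open interval, and $\int_1^\infty x^{-2}\log|\rho|((x,\infty))\,dx=-\infty$, then $\rho=0$.*

**Proposition 4.** *If $I(f)=\infty$, then $\mathsf C_N(\varepsilon)=o(N/\log N)$ for every $\varepsilon>0$.*

*Proof.* We may assume $\varepsilon<1$. Fix any $\kappa>0$, and set
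$$\eta=\varepsilon/7,\qquad n=\kappa N/\log N,\qquad \sigma^2=\eta\kappa/(2e^2).$$
Put $\Phi=1+f$ if $f$ is finite, and $\Phi(w)=e^w$ otherwise. In both cases $\Phi$ is continuous and tends to infinity, it is nondecreasing on $[1,\infty)$, and $\mathbb E\Phi(W)$ is bounded on $\Lambda$.

The functions $\cos(s\sqrt w)/\Phi(w)$, for $0\le s\le\sigma$, span a dense subspace of $C_0([0,\infty))$. Otherwise some nonzero signed measure $\Delta$ with $\int\Phi\,d|\Delta|<\infty$ annihilates these cosines. Let $\rho$ be the even measure whose image under $u\mapsto u^2$ is $\Delta$. Its Fourier transform vanishes on $[-\sigma,\sigma]$, and $|\rho|((x,\infty))\le C/\Phi(x^2)$ for $x\ge1$. This contradicts Levinson's theorem.

For each grid type $a$, we can therefore choose a finite combination $g_a$ of these cosines so that
$$\mathbb E_\mu|g_A(W)-\min(W,1+A)|\le\eta\qquad(\mu\in\Lambda_\eta).$$
Before rounding, the two distances are $1-\mathbb E\min(W,1\pm A)$. Hence $1-\mathbb E_\mu g_{\pm A}(W)$ are within $3\eta$ of the original distances.

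For $w>0$ and complex $z$, we have $|\mathrm{Im}\sqrt z|\le|z-w|/\sqrt w$. Cauchy's estimate on the circle of radius $j\sqrt w/\sigma$ gives $w^{j/2}|g_a^{(j)}(w)|\le C(e\sigma)^j$. Put $y_x=e^2\sigma^2/(nr_x)\le\frac12\log N$. By (2), each distance estimator has variance at most
$$C\sum_xr_x^2(e^{y_x}-1)\le C\sqrt N\sum_xr_x^2y_x=O(\sqrt N/n)=o(1).$$
Choosing the smaller estimate succeeds with probability tending to one. Since $\kappa$ was arbitrary, the claim follows. □

## 4 TWO WORLDS WITH OPPOSITE RANKINGS

Consider a law of $(A,W)$ with finitely many types and a symmetric distribution of $A$. Write $\mu_a$ for the conditional law of $W$ given $A=a$, and put $\Delta_a=\mu_a-\mu_{-a}$. The largest TV distance between the count laws of opposite types is
$$d(\lambda)=\max_a\sup_{E\subseteq\{0,1,\dots\}}\left|\int\mathbb P\{\mathrm{Poi}(\lambda w)\in E\}\,\Delta_a(dw)\right| .$$
The next lemma adapts the two-prior argument of Anonymous (2027) so that the normalized target obeys (1). Appendix A gives the proof.

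**Lemma 5 (Two worlds within the promise).** *For every $\varepsilon'>\varepsilon$ there is $\tau>0$ with the following property. Suppose a law as above satisfies*
$$|\mathbb EW-1|\le\tau,\qquad\mathbb Ef(W)\le K+\tau,\qquad\mathbb E\ell\ge\varepsilon'.$$
*Then, for all large $N$, we have $\mathsf C_N(\varepsilon)>m$ whenever $m\ge1$ and $N\,d(30m/N)\le1/10$.*

If the law is $k$-balanced and $W\le B$, then
$$d(\lambda)\le\mathbb P\{\mathrm{Poi}(\lambda B)>k\}\le(\lambda B)^{k+1}. \tag{4}$$
This is the thinning bound of Anonymous (2027, Lemma 8). Retain each of $\mathrm{Poi}(\lambda B)$ visits with probability $W/B$. Given at most $k$ visits, the retained count depends on the law of $W$ only through its first $k$ moments.

Lemma 5 and (4) give $\mathsf C_N(\varepsilon)=\Omega(N^{1-1/(k+1)})$ for $\varepsilon<\varepsilon_k$. With Proposition 3, this proves parts 1 and 2 of Theorem 1.

**Corrections.** Suppose that for each type $a>0$ we have a signed measure $\nu_a$ of total mass zero, whose positive and negative parts have mass $t_a$. Replace
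$$\mu_a\ \text{ by }\ \frac{\mu_a+\nu_a^+}{1+t_a},\qquad \mu_{-a}\ \text{ by }\ \frac{\mu_{-a}+\nu_a^-}{1+t_a}. \tag{5}$$
The difference becomes $(\Delta_a+\nu_a)/(1+t_a)$. The changes in $\mathbb EW$ and $\mathbb E\ell$ tend to zero with $\max_a\int(1+w)\,d|\nu_a|$. The increase in $\mathbb Ef(W)$ is at most $\max_a\int f\,d|\nu_a|$.

**The seed.** We also use the starting laws of Anonymous (2027, Section 3.1). Put $\beta=(3-c)/(2c+2)$. Let $U$ equal $1-\beta$ with probability $1/(1+\beta)$, and $2$ otherwise. Let $(A,W)$ be $(-\beta,U)$ or $(\beta,2-U)$ with equal probability. This law is 1-balanced, has $\mathbb EW=1$, and satisfies
$$\mathbb E\ell=\frac{\beta(3-\beta)}{2(1+\beta)}-\frac{c\beta}2=:g_0>0 .$$

## 5 FROM MATCHING MOMENTS TO THE SCALE $N/\log N$

By Lemma 5, a bound $d(\lambda)\le Ce^{-\theta/\lambda}$ with $\theta>0$ gives $\mathsf C_N(\varepsilon)=\Omega(N/\log N)$. We will obtain such a bound from a single law that does not depend on $N$.

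### 5.1 VANISHING MOMENTS MAKE THE CAUCHY TRANSFORM DECAY

Start from a 1-balanced law with finitely many types. Replace $W$ by $Z((1-\eta)W+\eta)$, where $Z$ is independent and has a smooth density supported in $[1-2\eta,1-\eta]$. This *smoothing* preserves every order of balance. It changes $\mathbb EW$ and $\mathbb E\ell$ by $O(\eta)$. By convexity, it increases $\mathbb Ef(W)$ by at most $2\eta f(0)$.

Fix a type $a>0$. Let $\Delta^0$ and $\Delta$ be the differences of the conditional laws just before and just after multiplication by $Z$. Define
$$G(u)=\int\frac{\Delta(dv)}{u^2-v},\qquad\mathrm{Im}\,u>0 .$$

**Lemma 6 (Decay).** *The function $G$ extends continuously to $\mathrm{Im}\,u\ge0$, where $|G(u)|\le C(1+|u|)^{-4}$. The density of $\Delta$ is $-\pi^{-1}\mathrm{Im}\,G(\sqrt w)$. If the law is $k$-balanced, then for $w>0$,*
$$w|G(\sqrt w)|\le C(k+2)(1-\eta)^k\int\min\{(v/w)^k,(v/w)^{k+1}\}\,|\Delta^0|(dv), \tag{6}$$
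*with $C$ independent of $k$ and $w$.*

The proof is in Appendix B.

### 5.2 A MULTIPLIER HIDES THE OBSERVED COUNTS

Take $\sigma>0$ and finitely or countably many $R_j>0$ with $\sum_j1/R_j<\infty$. Define
$$M(u)=e^{i\sigma u}\prod_j(1-iu/R_j)^{-2},\qquad \Delta_M(dw)=-\frac1\pi\,\mathrm{Im}\big[G(\sqrt w)M(\sqrt w)\big]\,dw .$$

**Lemma 7 (Exponentially close counts).** *The measure $\Delta_M$ has total mass zero. For all $\lambda>0$ and all sets $E$,*
$$\left|\int\mathbb P\{\mathrm{Poi}(\lambda w)\in E\}\,\Delta_M(dw)\right|\le Ce^{-\sigma^2/(8\lambda)} .$$

*Proof.* The entire function $F(z)=\sum_{j\in E}e^{-\lambda z}(\lambda z)^j/j!$ satisfies
$$|F(u^2)|\le e^{\lambda(|u|^2-\mathrm{Re}\,u^2)}=e^{2\lambda(\mathrm{Im}\,u)^2}.$$
For real $u$, changing its sign conjugates both $G(u)$ and $M(u)$. Therefore
$$\int F\,d\Delta_M=-\frac1{\pi i}\int_{\mathbb R}F(u^2)G(u)M(u)\,u\,du .$$
In the upper half-plane, $M$ is analytic and $|M(u)|\le e^{-\sigma\,\mathrm{Im}\,u}$. The decay of $G$ lets us move the contour to $\mathrm{Im}\,u=y$. The integral is then at most $Ce^{2\lambda y^2-\sigma y}$ in absolute value, and we choose $y=\sigma/(4\lambda)$. For $F\equiv1$, the same argument gives $Ce^{-\sigma y}$ for every $y$, so the total mass is zero. □

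Applying (5) with $\nu=\Delta_M-\Delta$ at every positive type thus gives $d(\lambda)\le Ce^{-\sigma^2/(8\lambda)}$. The next lemma makes this correction small.

**Lemma 8 (The divergence is preserved).** *Suppose that $f$ is finite, that $\int f\,d|\Delta|<\infty$, and that*
$$\omega(w):=w\,(1+w+f(w))\,|G(\sqrt w)|\to0\qquad(w\to\infty). \tag{7}$$
*For $M(u)=e^{i\sigma u}(1-i\sigma u)^{-2}$, we have $\int(1+w+f(w))\,d|\nu|\to0$ as $\sigma\to0$.*

*Proof.* Expand $\mathrm{Im}[G(M-1)]$ into real and imaginary parts. With $G$ and $M$ evaluated at $\sqrt w$, this gives
$$|\nu|(dw)\le|M-1|\,|\Delta|(dw)+|G|\,|\mathrm{Im}\,M|\,dw .$$
The weighted integral of the first term tends to zero by dominated convergence. For the second, $|\mathrm{Im}\,M|\le\min\{3\sigma\sqrt w,\,1/(\sigma^2w)\}$. Substituting $y=\sigma^2w$ bounds its weighted integral by
$$\int_0^\infty\omega(y/\sigma^2)\min\{3\sqrt y,\,1/y\}\,\frac{dy}y .$$
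The function $\omega$ is bounded and vanishes at infinity, so dominated convergence applies again. □

### 5.3 REGULAR DIVERGENCES LEAVE NO INTERMEDIATE RATE

To prove the $N/\log N$ lower bound, it now suffices to find a 1-balanced law with $\mathbb EW=1$, $\mathbb Ef(W)\le K$ and $\mathbb E\ell>\varepsilon$ whose smoothings satisfy (7). Given such a law, choose $\varepsilon'\in(\varepsilon,\mathbb E\ell)$ and take $\tau$ from Lemma 5. Choosing first $\eta$ and then $\sigma$ small enough makes the corrected law satisfy that lemma.

Suppose first that $f(w)=o(w^{k+1})$ and $\varepsilon<\varepsilon_k$. Take a $k$-balanced law in $\Lambda$ with $\mathbb E\ell>\varepsilon$. Its support is bounded, so (6) gives $w|G(\sqrt w)|=O(w^{-k-1})$, and (7) holds. The cost is therefore $\Theta(N/\log N)$. By Proposition 3, no such $\varepsilon$ can exceed $\varepsilon_\infty$. This proves $\varepsilon_k=\varepsilon_\infty$ and settles the case of polynomial growth.

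For every other regular $f$, we have $f(w)/w^j\to\infty$ for all $j$. Every power of $W$ is then uniformly integrable over $\Lambda$. Given $\varepsilon<\varepsilon_\infty$, choose $k$-balanced laws in $\Lambda$ whose values tend to $\varepsilon_\infty$ as $k\to\infty$. Round their types to a common fine grid, which preserves balance, and pass to a weakly convergent subsequence. The limit is balanced to all orders and has $\mathbb EW=1$ and $\mathbb E\ell>\varepsilon$. Lower semicontinuity gives $\mathbb Ef(W)\le K$.

If $f$ takes the value $\infty$, then $W$ is bounded, and equality of moments forces $\mu_a=\mu_{-a}$. It follows that $\mathbb E\ell=\frac{1-c}2\mathbb E|W-1-A|\le0$. Hence $\varepsilon_\infty=0$, and there is nothing to prove.

In the remaining case $f\asymp\Psi$. For large $w$, let $\alpha$ be a slope of $\log\Psi$ against $\log w$ at the point $w$, and put $k=\lfloor\alpha\rfloor$. Since $f$ does not have polynomial growth, $k\to\infty$ with $w$. Convexity gives $\Psi(w)(v/w)^\alpha\le\Psi(v)$ for $v$ beyond a fixed $v_0$. For $v<v_0$ the left side is at most $\Psi(v_0)$. Thus, for all $v>0$,
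$$\Psi(w)\min\{(v/w)^k,(v/w)^{k+1}\}\le\Psi(w)(v/w)^\alpha\le C(1+f(v)).$$
Using this value of $k$ in (6),
$$\omega(w)\le C(k+2)(1-\eta)^k\int(1+f)\,d|\Delta^0|\longrightarrow0 .$$
This proves part 3 of Theorem 1. The rate $N/\log N$ occurs for $f=0$, and Appendix C.1 shows that every power occurs.

### 5.4 A CONVERGENT INTEGRAL KEEPS THE BARRIER

Suppose $I(f)<\infty$, with no regularity assumed. Put $\Phi(w)=1+w+f(2w)$ and $R_j^2=\inf\{w\ge1:\Phi(w)\ge2^j\}$ for $j\ge1$. For $w\ge1$, exactly $\lfloor\log_2\Phi(w)\rfloor$ of the numbers $R_j^2$ are at most $w$. Hence
$$\sum_j\frac1{R_j}=\frac12\int_1^\infty\lfloor\log_2\Phi(w)\rfloor\,w^{-3/2}dw<\infty .$$

Smooth the seed with a small $\eta$. By (6), $|G(\sqrt w)|\le C(1+w)^{-3}$. Form $M$ from $\sigma$ and the $R_j$ with $j\ge J$. As $\sigma\to0$ and $J\to\infty$, it tends pointwise to 1 and stays bounded by 1 in modulus. Therefore $\int(1+w)\,d|\nu|\to0$. Each factor with $R_j^2\le w$ has modulus at most $1/2$ at $\sqrt w$, so $|M(\sqrt w)|\le2^J/\Phi(w)$ for $w\ge1$. Consequently $\int f(2w)\,d|\nu|<\infty$.

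Apply (5) with $\sigma$ small and $J$ large, and divide $W$ by its mean, which is close to 1. The resulting law has
$$\mathbb EW=1,\qquad\mathbb E\ell>0,\qquad\mathbb Ef(W)<\infty,\qquad d(\lambda)\le Ce^{-\theta/\lambda}$$
for some $\theta>0$. Mix it with the point mass at $(0,1)$, where $\ell$ and $f$ vanish, until $\mathbb Ef(W)\le K$. The value $\mathbb E\ell$ remains positive and $d$ is unchanged. Lemma 5 proves part 1 of Theorem 2.

For part 2, Proposition 4 gives the first assertion. If $f$ is regular, Theorem 1 then forces $\varepsilon_\infty=0$. Appendix C.2 shows that every $\varepsilon_k$ is positive, so infinitely many of the intervals $(\varepsilon_k,\varepsilon_{k-1})$ are nonempty. Appendix C.3 proves part 3.

## 6 CONCLUSION AND IMPLICATIONS FOR MODEL COMPARISON

Consider again the evaluator who has some trust in the two models. A bound on KL, $\chi^2$, or any finite-order Rényi divergence leaves the cost at order $N/\log N$ once the additive error is small. A bound on $\mathbb Ee^{\sqrt W}$ gives a polynomial saving at every fixed precision. The square root corresponds to the quadratic support in the construction of Anonymous (2027).

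For a regular promise, away from the thresholds, either collisions of bounded order settle the comparison or the promise saves only a constant factor. We have not determined the rate when $\varepsilon$ equals a threshold, or the exact intermediate rates that irregular divergences can produce.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. No result relies on numerical computation.

## A THE TWO WORLDS

*Proof of Lemma 5.* Fix $\eta\in(0,1/2)$ with $8\eta<\varepsilon'-\varepsilon$. Choose $\tau\in(0,\eta/2)$ so that
$$\frac{1-\eta}t(K+\tau)+f\!\left(\frac\eta{t-1+\eta}\right)<K\qquad\text{whenever }|t-1|\le2\tau. \tag{8}$$
This is possible because $K>0$ and $f$ is continuous at 1.

Assign type $a$ to $\lfloor N\,\mathbb P\{A=a\}\rfloor$ outcomes. This uses $N'=N-O(1)$ outcomes, and the others receive probability zero throughout. On an outcome of type $a$, set $q_0=(1+a)/N'$ and $q_1=(1-a)/N'$. These are distributions because the types are symmetric.

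Draw the weights $W_x$ independently, from $\mu_{a_x}$ in world $+$ and from $\mu_{-a_x}$ in world $-$. Put
$$W'_x=(1-\eta)W_x+\eta,\qquad T=\frac1{N'}\sum_xW'_x,\qquad p_x=\frac{W'_x}{N'T}.$$

*The promise holds.* By the law of large numbers, $T$ converges in probability to a number within $\tau$ of 1. When $T>1-\eta$, the weight $W'_x/T$ is a convex combination of $W_x$ and $\eta/(T-1+\eta)$, with coefficient $(1-\eta)/T$ on $W_x$. Hence
$$D_f(p\|r)\le\frac{1-\eta}T\cdot\frac1{N'}\sum_xf(W_x)+f\!\left(\frac\eta{T-1+\eta}\right).$$
By (8), this is below $K$ with probability tending to one.

*The rankings are opposite.* Passing from $W$ to $W'$ changes $\mathbb E\ell$ by at most $2\eta\,\mathbb E|W-1|\le6\eta$. Normalization changes the average of $\ell$ by at most $2|T-1|$. Since $6\eta+2\tau<\varepsilon'-\varepsilon$, only $q_0$ is acceptable in world $+$, with probability tending to one. By symmetry the same holds for $q_1$ in world $-$.

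*The samples are close.* Put $\lambda=30m/N$ and observe conditionally independent counts $\mathrm{Poi}(\lambda W'_x)$. Each can be generated from a $\mathrm{Poi}(\lambda W_x)$ count by thinning and adding independent Poisson noise. The count laws in the two worlds therefore differ in TV by at most $N\,d(\lambda)\le1/10$. No test identifies the world with average probability above $0.55$.

For large $N$ and $T\ge1/2$, the total count is Poisson with mean at least $10m$. It is below $m$ with probability at most $e^{m-10m(1-1/e)}<0.01$. Otherwise, randomly ordering the observations supplies $m$ independent samples from $p$. A valid selector would identify the world with probability at least $2/3-0.01-o(1)$, a contradiction. □

## B DECAY OF THE CAUCHY TRANSFORM

*Proof of Lemma 6.* Let $\varphi$ be the density of $Z$, and put
$$\varphi_k(t)=t^{k+1}\varphi(t),\qquad H_k(\xi)=\int\frac{\varphi_k(t)}{\xi-t}\,dt .$$
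The support of $\varphi$ gives $\|\varphi_k\|_{C^1}\le C(k+2)(1-\eta)^k$. Integration by parts gives $H_k(\xi)=\int\varphi_k'(t)\log(\xi-t)\,dt$. Thus $H_k$ has continuous boundary values from each half-plane. Using this formula for $|\xi|\le2$ and the definition for $|\xi|>2$,
$$|H_k(\xi)|\le\frac{C(k+2)(1-\eta)^k}{1+|\xi|}.$$

Write $z=u^2$ and expand
$$\frac1{z-tv}=\sum_{j=0}^k\frac{(tv)^j}{z^{j+1}}+\frac{(tv/z)^{k+1}}{z-tv}.$$
For a $k$-balanced law, the polynomial terms integrate to zero against $\Delta^0$. Hence
$$G(u)=\int(v/z)^{k+1}\,v^{-1}H_k(z/v)\,\Delta^0(dv).$$
The integrand has modulus at most
$$\frac{C(k+2)(1-\eta)^k}{|z|}\left(\frac v{|z|}\right)^k\frac v{v+|z|}.$$
Dominated convergence gives continuity up to the boundary away from $u=0$, and the bound gives (6). Near $u=0$ the function $G$ is analytic, because $\Delta$ is supported away from zero. Taking $k=1$ gives $|G(u)|\le C|u|^{-4}$. The density formula is Stieltjes inversion. □

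## C THRESHOLDS AND EXAMPLES

### C.1 EVERY POWER OCCURS

**Proposition 9.** *Take $c=1$ and the promise $p\le Br$. For each fixed $k\ge1$, as $B\to\infty$,*
$$\varepsilon_k=\tfrac12-(k-1+o(1))\sqrt{2/B}.$$
*In particular, for each $k\ge2$ we have $\varepsilon_k<\varepsilon_{k-1}$ when $B$ is large.*

*Proof.* Here $\ell$ is odd in $a$. For $a\ge0$ we have $\ell(a,w)=h_a(w)-a$, where $h_a(w)=\min\{(w-1+a)_+,2a\}$. Suppose first that $k\ge2$. Let $\mathsf T$ be the Chebyshev polynomial of degree $k-1$, and put $s=(k-1)^2/B$.

*Lower bound.* On $[0,B]$, the polynomial $S(w)=\frac12(1+\mathsf T(1-2w/B))$ takes values in $[0,1]$ and satisfies $S(w)\ge1-sw$. It equals $0,1,0,\dots$ at points $y_2<\dots<y_k$ of order $B$. Add the nodes $y_0=2$ and $y_1=\sqrt{2/s}$, which precede these for large $B$.

The divided difference on these $k+1$ nodes is a signed measure $\rho$ that annihilates polynomials of degree below $k$. Normalize it to have sign $(-1)^i$ at $y_i$, with positive and negative parts of mass 1. From $\int S\,d\rho=0$ we obtain
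$$\rho(\{2\})\ge\int S\,d\rho^+=\int S\,d\rho^-\ge1-sy_1.$$
Let $A=\pm1$ with equal probability, and let $\mu_{\pm1}(dw)=\rho^\pm(dw)/w$, with the remaining mass at zero. This law is $k$-balanced and lies in $\Lambda$. Its value is
$$\frac12\int\frac2w\,d\rho\ge\frac12\left(1-sy_1-\frac2{y_1}\right)=\frac12-\sqrt{2s}.$$

*Upper bound.* For any polynomials $Q_a$ of degree below $k$, balance gives
$$\mathbb E\ell\le\mathbb E\big|h_{|A|}(W)-WQ_{|A|}(W)\big| . \tag{9}$$
Fix $\xi\in(0,1/2)$ and set
$$\delta=(1-\xi)\sqrt{2s},\qquad\gamma=\tfrac12-\delta,\qquad R=2\delta/s .$$
For $a<1-\xi$, use the constant $Q_a=a/(1+a)$. Since $0\le h_a(w)\le2aw/(1+a)$, the error in (9) is at most $\gamma w$ for large $B$.

For $a\ge1-\xi$, use $Q(w)=\gamma\,\mathsf T(1-2(w-R)/B)$. On $[R,B]$ we have $|Q|\le\gamma$. On $[0,R]$, Taylor expansion gives $Q(w)=\gamma+s(R-w)+O(1/B)$. Also $|Q'|=O(1/B)$ on $[0,B]$. Thus $Q+\gamma$ is nonnegative and at least $1-O((1+w)/B)$. Consider separately $w\le4$, the range from 4 to a small multiple of $B$, and larger $w$. In each range,
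$$h_a(w)/w\le\min\{1,2/w\}\le Q(w)+\gamma+O(1/B).$$
In the other direction, $w(Q(w)-\gamma)\le sw(R-w)_++O(w/B)$. Since $sR=2\delta$ and $sR^2/4=2(1-\xi)^2\le2a$,
$$sw(R-w)_+\le\min\{2\delta w,2a\}\le h_a(w)+2\delta\xi .$$
Now (9) and $\mathbb EW=1$ give $\varepsilon_k\le\frac12-(1-2\xi)\delta+O(1/B)$. As $\xi$ is arbitrary, the bounds match.

For $k=1$, the nodes $2$ and $B$ give $\varepsilon_1\ge1/2-1/B$. The constants $Q_a=a/(1+a)$ give $\varepsilon_1\le1/2$. □

### C.2 EVERY FINITE THRESHOLD IS POSITIVE

Fix $k$, and contract the seed to $(tA,\,1+t(W-1))$ for small $t>0$. Its value is $tg_0$. The two conditional laws have the same mass and mean, and their moments about 1 of orders $2,\dots,k$ are $O(t^2)$.

Choose $k+1$ distinct points in an open interval around 1 on which $f<K$. Inverting a Vandermonde matrix gives a signed measure on these points, of mass zero and total variation $O(t^2)$, that cancels the moment differences. Apply (5) and divide $W$ by its mean, which is $1+O(t^2)$. For small $t$, the result is a $k$-balanced law in $\Lambda$ of value $tg_0-O(t^2)>0$. Hence $\varepsilon_k>0$.

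### C.3 AN IRREGULAR DIVERGENCE WITH INTERMEDIATE COST

Set $t_1=2$ and $t_{j+1}=e^{2t_j}$. Let $f$ vanish on $[0,2]$ and have slope $e^{t_j}$ on $[t_j,t_{j+1}]$. Then $f$ is convex, $f(t_j)\le t_j^{3/2}$, and $f(w)\ge e^{t_j}$ for $w\ge2t_j$. The last inequality gives $I(f)\ge\sqrt{2t_j}$ for every $j$. So $I(f)=\infty$, and the cost is $o(N/\log N)$ by Proposition 4.

Now fix $0<\varepsilon<\varepsilon_1$ and a 1-balanced law in $\Lambda$ with $\mathbb E\ell>\varepsilon$. Fix $k\ge2$, and let $L_y$ be the Lagrange basis polynomials for the nodes $0,1,t_{j+1},\dots,t_{j+k-1}$. Give $\nu_a$ the mass $-\int L_y\,d\Delta_a$ at each node $y$. Then $\Delta_a+\nu_a$ annihilates all polynomials of degree at most $k$.

Successive large nodes differ by a factor of at least 2. Therefore $|L_y|\le C_k/y^2$ on the fixed support of $\Delta_a$, for each large node $y$ and all large $j$. These nodes contribute $O(t_{j+1}^{-1/2})$ to $\int(1+w+f(w))\,d|\nu_a|$. Since $\nu_a$ has zero mass and zero first moment, its masses at 0 and 1 also tend to zero as $j\to\infty$.

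For large $j$, the correction (5) thus gives a bounded $k$-balanced law satisfying the hypotheses of Lemma 5. By (4), $\mathsf C_N(\varepsilon)=\Omega(N^{1-1/(k+1)})$. This holds for every $k$, so the cost is $N^{1-o(1)}$. This completes the proof of Theorem 2. □
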